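\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\F}{\mathrm F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal-rate deterministic equivalents\\ for all weights and layers of deep random features}
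\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fully connected network with Gaussian weights, centered Lipschitz activations and widths proportional to the number $n$ of samples. Schr\"oder, Cui, Dmitriev and Loureiro gave a deterministic equivalent for the resolvent of its conjugate kernel, with error $n^{-1/2}$ against deterministic test matrices. Under the same assumptions, we first prove a deterministic equivalent with the optimal error $n^{-1}$. It holds for every product of polynomials and resolvents in the weights and post-activations of all layers. Second, we show that each eigenvalue of each symmetric polynomial in these matrices is asymptotically equal to its counterpart in an explicit Gaussian network. The usual noisy linear network does not have this accuracy, and we identify the missing terms. For the conjugate kernel we obtain the corrected equivalent in closed form. As an application, we determine the test error of ridge regression at any fixed depth for deterministic inputs and arbitrary labels.
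\end{abstract}

\section{Introduction}
A network whose hidden layers stay at their Gaussian initialization is among the simplest models in which depth, non-linearity and finite width act together. When the widths are proportional to the number $n$ of samples, regression on such \emph{deep random features} (dRF) is governed by rational functions of the weights $W_\ell$ and the post-activations $X_\ell$. The main theorem of Schr\"oder, Cui, Dmitriev and Loureiro \cite[Thm.~3.3]{SCDL} treats the resolvent $G$ of $X_\ell^\top X_\ell/k_\ell$ or $X_\ell X_\ell^\top/k_\ell$, where $k_\ell$ is the width. For deterministic $A$ it states that
\begin{equation}\label{old}
|\langle A(G-M^{\mathrm{lin}})\rangle|\prec\frac{\langle AA^*\rangle^{1/2}}{\delta^9\sqrt n},\qquad \delta=\dist(z,\R_+),
\end{equation}
where $M^{\mathrm{lin}}$ is the answer for a linear network with noisy layers.

This estimate has three limitations. For rank-one $A$ it says nothing about $v^\top Gv$, so it cannot handle a given label vector $v$; whether the rate can be improved is asked in \cite[App.~C.1]{SCDL}. The matrix $A$ may not depend on the weights or on other layers. Finally, \eqref{old} does not see individual eigenvalues. We remove all three limitations. Our \textbf{main contributions} are:
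\begin{itemize}
\item In Theorem~\ref{main}(a) we prove a deterministic equivalent with error $\langle AA^*\rangle^{1/2}/(\delta^7n)$ for all products of polynomials and resolvents in the weights and post-activations. The power of $n$ is optimal. The equivalent comes from a Gaussian network that keeps track of the norms of the samples and of the entrywise square of their Gram matrix.
\item In Theorem~\ref{main}(b) we show that the same Gaussian network reproduces every ordered eigenvalue of every symmetric polynomial in these matrices. Both parts rest on a universality principle for matrices with independent rows, Proposition~\ref{rows}.
\item In Theorem~\ref{closed} we compute the equivalent of the conjugate kernel. The formula shows that the rate in \eqref{old} cannot be improved without changing $M^{\mathrm{lin}}$. Section~\ref{sec:error} draws the consequences for ridge regression.
\end{itemize}

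\subsection*{Related work}
\emph{Conjugate kernels} were analyzed in \cite{PW,LLC} for one layer and in \cite{FW} for several. Independently of \cite{SCDL}, Chouard \cite{Ch23} proved a quantitative equivalent of the same linearized type. The two second-order terms that we propagate through the network already appear in his one-layer covariance expansion \cite[Thm.~3.9]{Ch23}. For one layer, the outliers caused by the second Hermite coefficient were found in \cite{BP}, see also \cite{CWKM}. For several layers, \cite{WWF} locates the outliers of the kernel when the activation is twice differentiable and this coefficient vanishes.

\medskip\noindent\emph{Deterministic equivalents} at the rate $n^{-1}$ are known for a single sample covariance matrix, in terms of its population covariance \cite{Ch22,SDCL}. Anisotropic laws down to the optimal spectral scale were proved in \cite{FMPW,MM}. In a deep network this population covariance is itself a non-linear random matrix. Its explicit approximation in \cite{SDCL} is proved for two layers, with a Frobenius error of order one, which corresponds to the rate in \eqref{old}. Linear pencils and the test error for one layer and deterministic data are treated in \cite{LP}.

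\medskip\noindent\emph{Gaussian equivalence} is usually proved by Lindeberg's method, as in \cite{HL} and, layer by layer, in \cite{BPH}. The noisy linear network is from \cite{CKZ,SCDL}. The closest precedent for Proposition~\ref{rows}(a) that we know is \cite{YMS}, which compares traces and bilinear forms of one Gram resolvent and also observes that a mean correction is needed.

\medskip\noindent\emph{Polynomials in random matrices} are studied here through the linearization trick \cite{HT,An} and free deterministic equivalents \cite{SV}. The spectrum of a sum of independent matrices is universal when the summands are small \cite{BvH}. That theory does not apply to our problem, because the contribution of one neuron has norm of order one.

\section{Setting \& preliminaries}
Fix the depth $L$, and let $d=k_0,k_1,\dots,k_L$ be comparable to $n$. Given inputs $X_0\in\R^{d\times n}$, put
\[
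X_\ell=\sigma_\ell\Bigl(\frac{W_\ell X_{\ell-1}}{\sqrt{k_{\ell-1}}}\Bigr),\qquad
H_\ell=\frac{X_\ell}{\sqrt{k_\ell}},\qquad V_\ell=\frac{W_\ell}{\sqrt{k_\ell}},\qquad K_\ell=H_\ell^\top H_\ell .
\]
The matrices $W_\ell\in\R^{k_\ell\times k_{\ell-1}}$ have independent $\mathcal N(0,1)$ entries. The activations are fixed Lipschitz functions with $\E\sigma_\ell(\xi)=0$ and $\E\sigma_\ell(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$. The inputs satisfy
\begin{equation}\label{data}
\|K_0-I\|_{\max}\prec n^{-1/2},\qquad \|H_0\|\prec1 .
\end{equation}
These are the assumptions of \cite[Thm.~3.3]{SCDL}, after rescaling the inputs and activations to unit variance. We take $X_0$ deterministic. Random inputs independent of the weights are covered by conditioning, see also Remark~\ref{gaussinputs}.

\subsection{Background on polynomials and free equivalents}
\paragraph{Observables:} A \emph{polynomial} in some matrix variables is a sum of boundedly many products of boundedly many factors. Each factor is a variable, the transpose of a variable, or a real deterministic matrix of norm $\prec1$, and all dimensions are $O(n)$. A polynomial is \emph{symmetric} if it is formally equal to its transpose. An \emph{observable} is a square matrix, of dimension comparable to $n$, of the form
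\begin{equation}\label{obs}
R=R_0(P_1-z_1)^{-1}R_1\cdots(P_b-z_b)^{-1}R_b ,
\end{equation}
where $b\ge0$ is fixed, the $R_j$ are polynomials and the $P_j$ are symmetric polynomials. Let $\delta_j=\dist(z_j,\R_+)$ if $P_j=Q^\top Q$ for a polynomial $Q$, and $\delta_j=|\operatorname{Im}z_j|$ otherwise. We set $\delta=\prod_j\min\{1,\delta_j\}$ and assume $\delta>0$. The two resolvents in \eqref{old} are observables with $b=1$.

\paragraph{Free equivalents:} Suppose that the variables are independent matrices, each with i.i.d.\ centered Gaussian entries of variance comparable to $1/n$. Replace the entries by $*$-free circular elements of the same variances in a tracial $W^*$-probability space with trace $\tau$, and replace transposes by adjoints. Applying $\tau$ to each entry of the resulting operator matrix gives a deterministic matrix $\mathsf E[R]$, the \emph{free equivalent} of $R$ \cite{SV}.

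\subsection{Notation}
\begin{itemize}
\item $\langle A\rangle$ is the normalized trace. The operator, Frobenius, trace and entrywise maximum norms are $\|A\|$, $\|A\|_\F$, $\|A\|_1$ and $\|A\|_{\max}$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The entrywise square is $A^{\odot2}$, and $\one$ is a vector of ones.
\item An event holds with high probability (w.h.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^\epsilon Y$ w.h.p.\ for every $\epsilon>0$, uniformly in all indices.
\item For matrices, $O_\prec(\cdot)$ denotes such a bound in operator norm and $O_\F(\cdot)$ denotes one in Frobenius norm.
\end{itemize}

\section{Deterministic equivalents}
Let $\psi_\ell=\sigma_\ell^2-1$ and $u_\ell=\one/\sqrt{k_\ell}\in\R^{k_\ell}$. The deviations of the squared sample norms from one form a vector $\rho_\ell\in\R^n$,
\[
(\rho_\ell)_\mu=(K_\ell)_{\mu\mu}-1,\qquad\text{so that}\qquad \rho_\ell^\top=u_\ell^\top\,\psi_\ell(W_\ell H_{\ell-1})/\sqrt{k_\ell}\quad(\ell\ge1).
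\]
We will therefore linearize $\sigma=\sigma_\ell$ and $\psi=\psi_\ell$ jointly. For $f\in\{\sigma,\psi\}$ and $\xi\sim\mathcal N(0,t)$, let $f^\perp$ be the component of $f(\xi)$ orthogonal in $L^2$ to $1,\xi,\xi^2$. With the convention $0/0=0$, define
\begin{gather*}
\kappa_1^f(t)=\frac{\E\xi f(\xi)}t,\qquad \kappa_2^f(t)=\frac{\E(\xi^2/t-1)f(\xi)}{\sqrt2},\qquad \beta^f=\frac{\kappa_2^f(1)}{\sqrt2},\\
\kappa_3^\sigma(t)=\sqrt{\E(\sigma^\perp)^2},\qquad \kappa_4^\sigma(t)=0,\qquad
\kappa_3^\psi(t)=\frac{\E\sigma^\perp\psi^\perp}{\kappa_3^\sigma(t)},\qquad \kappa_4^\psi(t)=\sqrt{\E(\psi^\perp)^2-\kappa_3^\psi(t)^2}.
\end{gather*}
We abbreviate $\kappa_a^\ell=\kappa_a^{\sigma_\ell}(1)$. Next define deterministic vectors $r_\ell\in\R^n$ and positive semidefinite matrices $S_\ell\in\R^{n\times n}$ by
\begin{equation}\label{rS}
\begin{aligned}
(r_0)_\mu&=(K_0)_{\mu\mu},& (r_\ell)_\mu&=\E_{\xi\sim\mathcal N(0,(r_{\ell-1})_\mu)}\sigma_\ell(\xi)^2,\\
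(S_0)_{\mu\nu}&=\frac{(K_0)_{\mu\nu}^2}{(K_0)_{\mu\mu}(K_0)_{\nu\nu}},& S_\ell&=I+(\kappa_1^\ell)^4(S_{\ell-1}-I)+\frac{\one\one^\top}{k_\ell}.
\end{aligned}
\end{equation}
At layer $\ell$ let $D_a^f$ be the diagonal matrix with entries $\kappa_a^f((r_{\ell-1})_\mu)$. Let $Z_{\ell,2},Z_{\ell,3},Z_{\ell,4}\in\R^{k_\ell\times n}$ have independent $\mathcal N(0,1/k_\ell)$ entries, independent of the weights. The \emph{equivalent network} starts from $H_0^\eq=H_0$, $\rho_0^\eq=\rho_0$ and is given by
\begin{equation}\label{eqnet}
\begin{gathered}
\Phi_\ell^f=V_\ell H_{\ell-1}^\eq D_1^f+Z_{\ell,2}S_{\ell-1}^{1/2}D_2^f+Z_{\ell,3}D_3^f+Z_{\ell,4}D_4^f+\beta^fu_\ell(\rho_{\ell-1}^\eq)^\top,\\
H_\ell^\eq=\Phi_\ell^{\sigma_\ell},\qquad (\rho_\ell^\eq)^\top=u_\ell^\top\Phi_\ell^{\psi_\ell}.
\end{gathered}
\end{equation}
Each $H_\ell^\eq$ is a polynomial in independent Gaussian matrices.

\subsection{Joint equivalents for weights and post-activations}
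The main theorem is obtained by applying the following proposition once per layer. Call $Y\in\R^{k\times p}$, with $k,p$ comparable to $n$, \emph{admissible} if its rows are $n^{-1/2}g_i(w_i)$. Here the $w_i$ are independent standard Gaussian vectors, the $g_i$ have Lipschitz constants $\prec1$, and $\E g_i(w_i)=0$. We write $\Sigma_i$ for the covariance of $g_i(w_i)$.

Call a centered symmetric matrix $\Delta=\Delta(w_1,\dots,w_k)$ \emph{negligible} if the matrix $\Delta^{(i)}$ obtained by resampling $w_i$ satisfies $(\E\|\Delta-\Delta^{(i)}\|^p)^{1/p}\prec n^{-1}$ for every $i$ and every fixed exponent $p$.

\begin{proposition}[Universality for independent rows]\label{rows}
Let $Y,\tilde Y$ be admissible, arbitrarily coupled, with $\|\Sigma_i-\tilde\Sigma_i\|_\F\prec n^{-1/2}$. Let $\Delta$ be a negligible function of the Gaussian vectors that generate $Y$.
\begin{itemize}
\item[(a)] For every observable $R$ and every deterministic matrix $A$,
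\[
\bigl|\E\Tr A\,[R(Y,\Delta)-R(\tilde Y,0)]\bigr|\prec\delta^{-7}n^{-1/2}\|A\|_\F .
\]
\item[(b)] For every symmetric polynomial $P$,
\[
\max_j|\lambda_j(P(Y,\Delta))-\lambda_j(P(\tilde Y,0))|\prec n^{-1/80}.
\]
\end{itemize}
\end{proposition}

No regularity of a limiting spectrum is assumed, and deterministic matrices may act on both sides of $Y$. This allows us to treat the layers above the current one as coefficients, once they have been replaced by Gaussian layers.

\begin{theorem}[Joint deterministic equivalent for dRF]\label{main}
Assume \eqref{data}. For an expression in $V_1,\dots,V_L,H_0,\dots,H_L$, let the superscript $\eq$ indicate that every $H_\ell$ is replaced by $H_\ell^\eq$.
\begin{itemize}
\item[(a)] Let $R$ be an observable in these matrices and let $M=\mathsf E[R^\eq]$. For every deterministic $A$,
\begin{equation}\label{new}
|\langle A(R-M)\rangle|+|\langle A(R^\eq-M)\rangle|\prec\frac{\langle AA^*\rangle^{1/2}}{\delta^7\,n}.
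\end{equation}
In particular $|v^*(R-M)v'|\prec\delta^{-7}n^{-1/2}$ for deterministic unit vectors $v,v'$.
\item[(b)] For every symmetric polynomial $P$ in these matrices,
\[
\max_j|\lambda_j(P)-\lambda_j(P^\eq)|+\max_j|\lambda_j(P)-\E\lambda_j(P^\eq)|\prec n^{-1/80}.
\]
\end{itemize}
\end{theorem}

Proposition~\ref{rows} is proved in App.~\ref{app:rows} and Theorem~\ref{main} in App.~\ref{app:net}.

\begin{remark}
No deterministic matrix $M$ gives a better power of $n$ in \eqref{new}. Already for $H_0=I$, $\sigma_1(x)=x$ and real symmetric $A$, the variance of $\langle AK_1\rangle$ equals $2\langle A^2\rangle/(nk_1)$. We do not claim that the exponents $7$ and $1/80$ are optimal.
\end{remark}

\begin{remark}[Gaussian inputs]\label{gaussinputs}
Suppose that the columns of $X_0$ are i.i.d.\ $\mathcal N(0,\Omega_0)$ with $\langle\Omega_0\rangle=1$ and $\|\Omega_0\|\prec1$. Then the inputs can be averaged as well. Theorem~\ref{main} holds, with $M$ depending on the inputs only through $\Omega_0$, if \eqref{rS} and \eqref{eqnet} are started from
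\[
H_0^\eq=H_0=\Omega_0^{1/2}V_0,\qquad\rho_0^\eq=\sqrt{2\langle\Omega_0^2\rangle}\,Z_0^\top u_0,\qquad r_0=\one,\qquad S_0=I+\langle\Omega_0^2\rangle\one\one^\top/d .
\]
Here $V_0,Z_0\in\R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries. The proof is at the end of App.~\ref{app:net}.
\end{remark}

\subsection{Closed-form formula for the conjugate kernel}
For $f,g\in\{\sigma_\ell,\psi_\ell\}$ define
\[
\cS_\ell^{fg}[X]=D_1^fXD_1^g+D_2^fS_{\ell-1}D_2^g+D_3^fD_3^g+D_4^fD_4^g ,
\]
and put $\cS_\ell=\cS_\ell^{\sigma_\ell\sigma_\ell}$ and $F_\ell=D_1^{\sigma_{\ell+1}}\cdots D_1^{\sigma_L}$. Consider the following system for $L$ scalars $\nu_\ell=\nu_\ell(z)$, where $\cK_0=K_0$:
\begin{equation}\label{system}
\cK_\ell=\nu_\ell\,\cS_\ell[\cK_{\ell-1}],\qquad M^\circ=(\cK_L-z)^{-1},\qquad
\nu_\ell=1-\frac{\nu_{\ell+1}\cdots\nu_L}{k_\ell}\Tr F_\ell\cK_\ell F_\ell M^\circ .
\end{equation}
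Let $\omega_\ell=\prod_{m>\ell}(\kappa_1^m)^2\nu_m$ and $\beta_\ell=(\beta^{\sigma_\ell},\beta^{\psi_\ell})^\top$. Let $t_\ell$ be the $2\times2$ matrix with entries $k_\ell^{-1}\Tr\cS_\ell^{fg}[\cK_{\ell-1}]M^\circ$. Starting from $\gamma_L=0$, define
\begin{equation}\label{gamma}
\gamma_{\ell-1}=\beta_\ell^\top C_\ell(I+t_\ell C_\ell)^{-1}\beta_\ell,\qquad C_\ell=\diag(\omega_\ell,\gamma_\ell).
\end{equation}

\begin{theorem}[Conjugate kernel]\label{closed}
Assume \eqref{data} and, as is implicit in \cite{SCDL}, that all $\kappa_1^\ell\ne0$. The system \eqref{system} has a unique solution that is analytic on $\C\setminus\R_+$ and satisfies $\nu_\ell\to1$ as $z\to-\infty$. For fixed $z\in\C\setminus\R_+$ and large $n$ the matrix
\[
\widehat M=\bigl(\cK_L+\gamma_0\,\rho_0\rho_0^\top-z\bigr)^{-1}
\]
is well defined, and for every deterministic $A$,
\[
\Bigl|\Bigl\langle A\Bigl[\Bigl(\frac{X_L^\top X_L}{k_L}-z\Bigr)^{-1}-\widehat M\Bigr]\Bigr\rangle\Bigr|\prec\frac{\langle AA^*\rangle^{1/2}}n .
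\]
The same bound holds for $(X_LX_L^\top/k_L-z)^{-1}$, with $\widehat M$ replaced by $-(\nu_L/z)I$ plus a deterministic multiple of $u_Lu_L^\top$.
\end{theorem}

The proof is in App.~\ref{app:closed}.

\subsection{Consistency with the noisy linear network}
If $r_\ell$, $S_\ell$ and the vectors $\rho_\ell^\eq$ are replaced by $\one$, $I$ and $0$, then \eqref{eqnet} has the law of the noisy linear network
\[
H_\ell^{\mathrm{lin}}=\kappa_1^\ell V_\ell H_{\ell-1}^{\mathrm{lin}}+\kappa_*^\ell Z_{\ell,3},\qquad(\kappa_*^\ell)^2=1-(\kappa_1^\ell)^2 .
\]
Likewise $\widehat M$ becomes a multiple of a resolvent of $K_0$, as in \cite{SCDL}. These replacements have size $O_\F(1)$, which is the accuracy of \eqref{old}. If all $\kappa_2^\ell$ vanish, as for odd activations, then $\|H_\ell^\eq-H_\ell^{\mathrm{lin}}\|\prec n^{-1/2}$. In that case Theorem~\ref{main}(b) holds with the noisy linear network itself.

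In general the new terms are necessary. Take $H_0=I$, $\sigma_1(x)=x$ and $L=2$, which is the usual random features model on standard Gaussian inputs. Then $\rho_0=0$ and
\[
\cK_2=cI+\nu_2\,\kappa_2^{\sigma_2}(1)^2\,\one\one^\top/k_1
\]
for a scalar $c$. Suppose that $\kappa_2^{\sigma_2}(1)\ne0$ and that $-z$ is a large constant, so that $\nu_1,\nu_2$ are close to one. The two eigenvalues of $\widehat M$ then differ by an amount of order one. For $A=\one\one^\top/n-vv^\top$ with a unit vector $v\perp\one$, we have $\langle A\rangle=0$, while $|\langle A(K_2-z)^{-1}\rangle|$ is of order $\langle AA^*\rangle^{1/2}/\sqrt n$. Hence no multiple of the identity improves the rate in \eqref{old}.

\section{Gaussian universality of the test error}\label{sec:error}
Split the samples into a training set and a test set, of sizes $n_1,n_2$ comparable to $n$. Let $\Pi_a\in\R^{n_a\times n}$ select the corresponding coordinates. For labels $y\in\R^n$ and fixed $\lambda>0$, let $\hat\theta$ minimize $\|\Pi_1(y-H_L^\top\theta)\|^2+\lambda\|\theta\|^2$. Its mean squared error on the test set is
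\[
\epsilon_g=\frac{y^\top Ry}{n_2},\qquad R=\mathcal T^\top\mathcal T,\qquad \mathcal T=\Pi_2-\Pi_2K_L\Pi_1^\top(\Pi_1K_L\Pi_1^\top+\lambda)^{-1}\Pi_1 .
\]
The matrix $R$ is an observable. Write $M=\mathsf E[R^\eq]$.

\begin{corollary}[Ridge regression]
Assume \eqref{data}.
\begin{itemize}
\item[(a)] For arbitrary deterministic labels with $\|y\|^2\prec n$, we have $\epsilon_g=y^\top My/n_2+O_\prec(n^{-1/2})$.
\item[(b)] Let $y=H_\star^\top\theta_\star+\varsigma\zeta$, where $\theta_\star,\zeta$ are independent standard Gaussian vectors, $\varsigma$ is fixed, and $H_\star$ is the last layer of a target dRF with kernel $K_\star$. Then
\[
\E_{\theta_\star,\zeta}\epsilon_g=O_\prec\Bigl(\frac1n\Bigr)+\frac1{n_2}
\begin{cases}
\Tr\mathsf E[(K_L^\eq+\varsigma^2)R^\eq]&\text{if }H_\star=H_L,\\
\Tr(\mathsf E[K_\star^\eq]+\varsigma^2)M&\text{if the target has independent weights.}
\end{cases}
\]
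In the second case the depth, widths and activations of the target may differ from those of the learner.
\end{itemize}
The same formulas hold when the networks are replaced by their equivalent networks.
\end{corollary}
\begin{proof}
For (a) use \eqref{new} with $A=yy^\top$. In (b) the averaged error is $\Tr(K_\star+\varsigma^2)R/n_2$. If $K_\star=K_L$, this is the trace of an observable, and we take $A=I$. Otherwise condition on the target and take $A=K_\star+\varsigma^2$, which has norm $\prec1$ by Lemma~\ref{prop}. Then apply \eqref{new} to the observable $K_\star$ with $A=M$.
\end{proof}

\section{Conclusion}
At any fixed depth, the weights and post-activations of a random network can be replaced jointly by the Gaussian network \eqref{eqnet}. The replacement is as accurate as the fluctuations of traces allow, and it preserves every eigenvalue of every symmetric polynomial. It gives deterministic equivalents for observables that depend on the weights, and test errors for labels that follow no model. Our results do not reach the optimal spectral scale $\delta\approx1/n$, and they do not cover growing depth or non-centered activations.

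\appendix
\section{Universality for matrices with independent rows}\label{app:rows}

\subsection{Concentration and linearization}
The random variables that we integrate have moments growing at most polynomially in $n$. For them, $X\prec Y$ implies $\E|X|\le n^\epsilon\E Y+n^{-D}$, and we omit the term $n^{-D}$. If $X\prec1$, then $|X|\le\Lambda$ w.h.p.\ for a deterministic $\Lambda=n^{o(1)}$. Our estimates depend on the coefficients only through such a bound. They therefore also apply conditionally, with independent random coefficients of norm $\prec1$.

We use three standard consequences of Gaussian concentration.
\begin{itemize}
\item[(C1)] If a function of a standard Gaussian vector is $c$-Lipschitz on an event of high probability, then it is within $O_\prec(c)$ of its mean. To see this, extend it from that event to a Lipschitz function on the whole space.
\item[(C2)] If $x$ is the $i$-th row of an admissible matrix and $v,B$ are deterministic, then
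\[
v^\top x\prec\|v\|/\sqrt n,\qquad x^\top Bx-n^{-1}\Tr B\Sigma_i\prec\|B\|_\F/n ,
\]
also in every $L^p$. The second bound is the Hanson--Wright inequality of \cite{Ad}.
\item[(C3)] An admissible matrix has norm $\prec1$, by a net argument.
\end{itemize}

\begin{lemma}[Linearization, after \cite{HT,An}]\label{lin}
Every observable can be written as $R=E_1^\top\cM^{-1}E_2$. Here $E_1,E_2$ are deterministic of norm $\prec1$, and $\cM=\cM^\top$ is a constant complex matrix plus a polynomial of degree one. For all real values of the variables, $\delta\|\cM^{-1}\|$ is bounded by a fixed polynomial in the norms of the variables and of the coefficients.
\end{lemma}
\begin{proof}
First ignore the symmetry of $\cM$. A single factor $X$ is a corner of the inverse of $\left(\begin{smallmatrix}I&-X\\0&I\end{smallmatrix}\right)$. Sums are represented by direct sums. The product of $E_1^\top\cM^{-1}E_2$ and $E_1'^\top\cM'^{-1}E_2'$ is obtained from the upper right block of the inverse of $\left(\begin{smallmatrix}\cM&-E_2E_1'^\top\\0&\cM'\end{smallmatrix}\right)$. This represents every polynomial, with $\cM^{-1}$ again a polynomial.

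For a symmetric polynomial $P$ we get $P=E^\top\mathcal N^{-1}E$, where $\mathcal N=\left(\begin{smallmatrix}0&\cM^\top\\\cM&0\end{smallmatrix}\right)$ and $E=2^{-1/2}\binom{E_1}{E_2}$. Then
\begin{equation}\label{Lz}
\mathcal L(z)=\begin{pmatrix}-z&E^\top\\E&-\mathcal N\end{pmatrix},\qquad
\mathcal L(z)^{-1}=\binom I{\mathcal N^{-1}E}(P-z)^{-1}\binom I{\mathcal N^{-1}E}^{\!\top}-\begin{pmatrix}0&0\\0&\mathcal N^{-1}\end{pmatrix}
\end{equation}
represents the resolvent. Take products as above, and pass from $\cM$ to $\mathcal N$ once more to obtain symmetry.
\end{proof}

By the resolvent identity, for arguments of norm $\prec1$,
\begin{equation}\label{lip}
\|R(Y)-R(Y')\|_\F\prec\delta^{-2}\|Y-Y'\|_\F,\qquad \|P(Y)-P(Y')\|\prec\|Y-Y'\| .
\end{equation}
In particular, (C1) and Weyl's inequality give, for admissible $Y$,
\begin{equation}\label{eigconc}
\lambda_j(P(Y))-\E\lambda_j(P(Y))\prec n^{-1/2}.
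\end{equation}

\subsection{Exchanging one row}
By \eqref{eigconc} it suffices to compare expectations, so we may take $Y$ and $\tilde Y$ independent. For $\cI\subset[k]$, let $Y_\cI$ have the rows of $\tilde Y$ at the indices in $\cI$ and the rows of $Y$ elsewhere. It is admissible. We choose the order of the exchanges greedily, always taking the smallest available increment. For any set function $\phi$ this gives
\begin{equation}\label{greedy}
|\phi([k])-\phi(\emptyset)|\le(1+\log k)\max_\cI\sum_{i\notin\cI}|\phi(\cI\cup\{i\})-\phi(\cI)| .
\end{equation}
Thus all increments in a sum can be computed around the same matrix $Y_\cI$.

Consider a symmetric pencil
\[
\cM(Y)=\cM_0+\sum_{a=1}^r\bigl(C_aYC_a'^\top+C_a'Y^\top C_a^\top\bigr),\qquad r=O(1),\quad\|C_a\|,\|C_a'\|\prec1 .
\]
Adding $e_iv^\top$ to $Y$ adds $U_i(v)JU_i(v)^\top$ to $\cM$, where
\[
U_i(v)=(C_1e_i,\dots,C_re_i,C_1'v,\dots,C_r'v),\qquad J=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix}.
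\]
If $\Gamma$ and $\Gamma^+$ are the inverses of two matrices $\cM$ and $\cM+UJU^\top$, the resolvent identity gives
\begin{equation}\label{wood}
\Gamma^+=\Gamma-\Gamma UTU^\top\Gamma,\qquad T=(J+U^\top\Gamma U)^{-1}=J-JU^\top\Gamma^+UJ .
\end{equation}
The last expression bounds $T$ in terms of $\Gamma^+$.

Fix $\cI$ and $i\notin\cI$, and let $y_i$ be the $i$-th row of $Y_\cI$. Let $x,\tilde x$ be fresh independent copies of the $i$-th rows of $Y,\tilde Y$. Put
\[
U=U_i(x-y_i),\qquad\tilde U=U_i(\tilde x-y_i),\qquad U_i=U_i(-y_i).
\]
Then $\cM(Y_\cI)+UJU^\top$ has the law of $\cM(Y_\cI)$, and $\cM(Y_\cI)+\tilde UJ\tilde U^\top$ has the law of $\cM(Y_{\cI\cup\{i\}})$. For a matrix $B$ define
\begin{equation}\label{alpha}
\alpha_i(B)=\|BU_i\|_\F+\|B^\top U_i\|_\F+n^{-1/2}\|B\|_\F,\qquad\text{so that}\qquad\sum_i\alpha_i(B)^2\prec\|B\|_\F^2 .
\end{equation}
The bound holds because $\sum_{i\le k}U_iU_i^\top=\sum_a(C_aC_a^\top+C_a'Y_\cI^\top Y_\cI C_a'^\top)=O_\prec(1)$.

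\begin{lemma}[Exchange]\label{exch}
Let $\Gamma,B$ be functions of $Y_\cI$ with polynomially bounded moments, and let $n^{-1/6}\le\eta\le1$. Suppose that $T=(J+U^\top\Gamma U)^{-1}$ exists w.h.p.\ and that $\|\Gamma\|+\|T\|\prec\eta^{-1}$. Then $\tilde T=(J+\tilde U^\top\Gamma\tilde U)^{-1}$ exists w.h.p., and
\[
\Tr TU^\top BU-\Tr\tilde T\tilde U^\top B\tilde U=\zeta+O_\prec\bigl(\eta^{-5}n^{-1}\alpha_i(B)\bigr),
\]
where $\zeta$ is centered and has polynomially bounded moments.
\end{lemma}
\begin{proof}
Put $p=U^\top BU$ and $q=U^\top\Gamma U$, and define $\tilde p,\tilde q$ with $\tilde U$. Let $\bar p,\bar q$ be the expectations of $p,q$ given $Y_\cI$. Write $\alpha=\alpha_i(B)$. The matrix $U-U_i$ is linear in $x$. Hence (C2) and $\|\Sigma_i-\tilde\Sigma_i\|_\F\prec n^{-1/2}$ give
\[
\|\bar p\|\prec\alpha,\qquad\|p-\bar p\|+\|\tilde p-\bar p\|\prec\alpha/\sqrt n,\qquad\|\E[\tilde p\mid Y_\cI]-\bar p\|\prec\alpha/n .
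\]
The same bounds hold for $q$, with $\alpha_i(\Gamma)\prec\eta^{-1}$ in place of $\alpha$.

Since $\eta^{-2}n^{-1/2}\le n^{-1/6}$, a Neumann series around $T$ shows that $\bar T=(J+\bar q)^{-1}$ and $\tilde T$ exist w.h.p.\ and are $O_\prec(\eta^{-1})$. Redefine $\bar T=0$ if it does not exist or has norm larger than $n$. It remains a function of $Y_\cI$. Expanding to second order,
\[
Tp=\bar T\bar p+\bigl[\bar T(p-\bar p)-\bar T(q-\bar q)\bar T\bar p\bigr]+O_\prec(\eta^{-5}\alpha/n),
\]
and the same expansion holds for $\tilde T\tilde p$. Given $Y_\cI$, the bracket has mean zero in the first case and mean $O_\prec(\eta^{-3}\alpha/n)$ in the second. Take for $\zeta$ the trace of the difference of the conditionally centered brackets.
\end{proof}

\subsection{Proof of Proposition~\ref{rows}(a)}
Normalize $\|A\|_\F=1$. If $\delta<n^{-1/6}$, the claim follows from $\|R\|_\F\prec\sqrt n/\delta$. So let $\delta\ge n^{-1/6}$. With Lemma~\ref{lin} write $\Tr AR=\Tr\mathcal A\cM^{-1}$, where $\mathcal A=E_2AE_1^\top$.

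\emph{The case $\Delta=0$.} Put $\cG=\cM(Y_\cI)^{-1}$, $B=\cG\mathcal A\cG$ and $\phi(\cI)=\E\Tr\mathcal A\cG$. By \eqref{wood}, resampling row $i$ changes $\Tr\mathcal A\cG$ by $-\Tr TU^\top BU$, where $\|T\|\prec\delta^{-1}$. By \eqref{alpha} and Cauchy--Schwarz,
\begin{equation}\label{sumalpha}
\sum_i\alpha_i(B)\prec\sqrt n\,\|B\|_\F\prec\delta^{-2}\sqrt n .
\end{equation}
Lemma~\ref{exch} now gives $\sum_{i\notin\cI}|\phi(\cI\cup\{i\})-\phi(\cI)|\prec\delta^{-7}n^{-1/2}$, and \eqref{greedy} concludes.

\emph{Removing $\Delta$.} Write $\Delta=\sum_i\xi_i$ with the martingale differences $\xi_i=\E[\Delta-\Delta^{(i)}\mid w_1,\dots,w_i]$. Each $\xi_i$ has mean zero with respect to $w_i$ alone. By Jensen's inequality, $\|\xi_i\|\prec1/n$ in every $L^p$. For $p\ge2$ and $|X|_p=(\E\Tr|X|^p)^{1/p}$, matrix martingales satisfy $|\sum_i\xi_i|_p^2\le(p-1)\sum_i|\xi_i|_p^2$ \cite{RX}. Taking $p$ large gives
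\begin{equation}\label{Delta}
\|\Delta\|\prec n^{-1/2}.
\end{equation}
We have $\cM(Y,\Delta)=\cM(Y,0)+\mathcal D(\Delta)$, where $\mathcal D$ is linear and $\|\mathcal D(X)\|\prec\|X\|$. Take $\cI=\emptyset$ above. Since $\|\mathcal A\|_1\prec\sqrt n$, the resolvent expansion gives
\[
\Tr A[R(Y,\Delta)-R(Y,0)]=-\sum_i\Tr B\mathcal D(\xi_i)+O_\prec(\delta^{-3}n^{-1/2}).
\]
Let $B^{(i)}$ be the matrix $B$ computed with the $i$-th row of $Y$ set to zero. It does not depend on $w_i$, so $\E\Tr B^{(i)}\mathcal D(\xi_i)=0$. By \eqref{wood},
\[
B^{(i)}=(I-\cG U_iT_iU_i^\top)B(I-U_iT_iU_i^\top\cG)\qquad\text{with }\|T_i\|\prec\delta^{-1}.
\]
Thus $B-B^{(i)}$ has bounded rank and $\|B-B^{(i)}\|_1\prec\delta^{-4}\alpha_i(B)$. With \eqref{sumalpha} we obtain
\[
\sum_i|\E\Tr B\mathcal D(\xi_i)|\prec\delta^{-4}n^{-1}\E\sum_i\alpha_i(B)\prec\delta^{-6}n^{-1/2}.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{rows}(b)}
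By \eqref{lip} and \eqref{Delta} we may set $\Delta=0$. Part (a) compares eigenvalue counts only up to an error larger than one. We will show that the error is much smaller in a window that contains few eigenvalues.

Put $s=n^{-1/80}$. In Steps 1--4, $\cH$ is a symmetric polynomial of degree one and $\cH_\cI=\cH(Y_\cI)$. We prove that, for large $n$ and all $j$,
\begin{equation}\label{pencil}
|\E\lambda_j(\cH_\emptyset)-\E\lambda_j(\cH_{[k]})|\le20s .
\end{equation}

\emph{Step 1: smoothed counting functions.} Fix a smooth non-decreasing function $h$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $f_\theta(t)=h((t-\theta)/s)$. We claim that
\begin{align}
\E\Tr f_\theta(\cH_\cI)-\E\Tr f_\theta(\cH_{\cI'})&\prec s^{-7},\label{count}\\
\Tr f_\theta(\cH_\cI+UJU^\top)-\Tr f_\theta(\cH_\cI)&\prec s^{-5}n^{-1/2},\label{single}
\end{align}
and that \eqref{single} also holds with $\tilde U$.

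Since $\|\cH_\cI\|\prec1$, we may cut $f_\theta$ off smoothly at $|t|=n^\epsilon$. For a smooth compactly supported $f$ and $m\ge1$, the Helffer--Sj\"ostrand formula writes $f(t)=\int(t-z)^{-1}\Omega(\mathrm dz)$. Here $\Omega$ is a complex measure on $\{0<|\operatorname{Im}z|\le1\}$ with
\[
\int|\operatorname{Im}z|^{-m}\,|\Omega|(\mathrm dz)\le C_m\sum_{l\le m+1}\|f^{(l)}\|_{L^1}.
\]
It therefore suffices to prove both claims for the function $(t-z)^{-1}$, with $\eta=|\operatorname{Im}z|$ in place of $s$, and with \eqref{single} understood in every $L^p$.

For \eqref{count} this is part (a) with $A=I$. For \eqref{single}, let $\Gamma$ be the resolvent of the pencil with row $i$ set to zero. By \eqref{wood}, inserting a row $v$ changes its trace by
\[
-\Tr\bigl[T(v)\,U_i(v)^\top\Gamma^2U_i(v)\bigr],\qquad \|T(v)\|\le1+\|U_i(v)\|^2/\eta .
\]
The rows $y_i,x,\tilde x$ are independent of $\Gamma$. By (C2), for $m=1,2$, the three corresponding values of $U_i(v)^\top\Gamma^mU_i(v)$ differ by $O_\prec(\eta^{-m}n^{-1/2})$ in every $L^p$. Hence the values of $T(v)$ differ by $O_\prec(\eta^{-3}n^{-1/2})$, and the traces differ by $O_\prec(\eta^{-5}n^{-1/2})$.

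\emph{Step 2: a sparse window.} Suppose that \eqref{pencil} fails. Exchanging $Y$ and $\tilde Y$ if necessary, there is $\theta$ with $\E\lambda_j(\cH_\emptyset)\ge\theta+10s$ and $\E\lambda_j(\cH_{[k]})\le\theta-10s$. By \eqref{eigconc},
\begin{equation}\label{jump}
\E\Tr f_{\theta+8s}(\cH_\emptyset)\ge j-o(1),\qquad\E\Tr f_{\theta-8s}(\cH_{[k]})\le j-1+o(1).
\end{equation}
With \eqref{count} this gives $\E\Tr(f_{\theta-8s}-f_{\theta+8s})(\cH_\cI)\prec s^{-7}$ for every $\cI$. This quantity bounds the expected number of eigenvalues in $[\theta-7s,\theta+7s]$. By \eqref{eigconc}, at most $O_\prec(s^{-7})$ of the numbers $\E\lambda_l(\cH_\cI)$ lie in $[\theta-6s,\theta+6s]$. By \eqref{eigconc} again, $\cH_\cI$ has $O_\prec(s^{-7})$ eigenvalues in $[\theta-5s,\theta+5s]$.

Denote these eigenvalues by $\lambda_a$, orthonormal eigenvectors by $v_a$, and the projection onto their span by $\Pi$. Put $\chi_i=\sum_a\alpha_i(v_av_a^\top)^2$. By \eqref{alpha} and (C2),
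\begin{equation}\label{chi}
\sum_i\chi_i\prec s^{-7},\qquad\|\Pi U\|_\F^2+\|\Pi\tilde U\|_\F^2\prec\chi_i .
\end{equation}

\emph{Step 3: perturbation theory in the window.} We work on the event $\{\chi_i\le n^{-1/3}\}$, which depends only on $Y_\cI$. Write $f=f_\theta$, $\Pi^\perp=I-\Pi$ and
\[
\cH^+=\cH_\cI+UJU^\top,\qquad\cH^{\mathrm d}=\cH_\cI+\Pi^\perp UJU^\top\Pi^\perp,\qquad O=\cH^+-\cH^{\mathrm d}.
\]
The matrix $O$ has bounded rank, $\|O\|\prec\chi_i^{1/2}$ and $\|\Pi O\Pi\|\prec\chi_i$. By \eqref{single}, for any deterministic $\theta'$,
\begin{equation}\label{small}
\Tr f_{\theta'}(\cH^{\mathrm d})-\Tr f_{\theta'}(\cH_\cI)\prec s^{-5}n^{-1/2}+s^{-1}n^{-1/6},
\end{equation}
which is polynomially small.

Both $\cH^{\mathrm d}$ and $\cH_\cI$ commute with $\Pi$, and they agree on its range. Let $\cH^\perp$ be the restriction of $\cH^{\mathrm d}$ to the range of $\Pi^\perp$. The function $g=f_{\theta-3s}-f_{\theta+3s}\ge0$ is supported in the window, so $\Tr g(\cH^\perp)=\Tr g(\cH^{\mathrm d})-\Tr g(\cH_\cI)$. By \eqref{small} this is less than one w.h.p. Hence $\cH^\perp$ has no eigenvalue in $[\theta-2s,\theta+2s]$. It follows that $\Tr f(\cH^{\mathrm d})-\Tr f(\cH_\cI)$ is an integer, and by \eqref{small} this integer is zero w.h.p.

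We now expand $\Tr f(\cH^{\mathrm d}+O)$. In an eigenbasis of $\cH^{\mathrm d}$ that contains the $v_a$, with eigenvalues $\mu_l$,
\[
\Tr f(\cH^+)-\Tr f(\cH^{\mathrm d})=\sum_lf'(\mu_l)O_{ll}+\frac12\sum_{l,m}\frac{f'(\mu_l)-f'(\mu_m)}{\mu_l-\mu_m}O_{lm}^2+O_\prec(s^{-3}\chi_i^{3/2}).
\]
For the remainder, Fourier inversion of $f'$ and Duhamel's formula bound the third derivative of $t\mapsto\Tr f(\cH^{\mathrm d}+tO)$ by $C\|O\|^2\|O\|_1\int\xi^2|\widehat{f'}(\xi)|\,\mathrm d\xi\le C's^{-3}\|O\|^3$.

In the double sum, pairs within the range of $\Pi^\perp$ contribute nothing. Pairs within the range of $\Pi$ contribute $O_\prec(s^{-2}\chi_i^2)$. Moreover $f'$ vanishes on the spectrum of $\cH^\perp$. For $|\lambda_a-\theta|\le s$, let $\Gamma_a$ and $\Gamma_a^+$ be the inverses of $\cH_\cI-\lambda_a$ and $\cH^{\mathrm d}-\lambda_a$ on the range of $\Pi^\perp$, extended by zero. Both have norm at most $1/s$. The first-order term and the mixed pairs add up to
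\[
\sum_af'(\lambda_a)\,v_a^\top U\bigl(J-JU^\top\Gamma_a^+UJ\bigr)U^\top v_a .
\]
By \eqref{wood} on the range of $\Pi^\perp$, the matrix in parentheses is $T_a=(J+U^\top\Gamma_aU)^{-1}$, and $\|T_a\|\prec1/s$. We have shown that
\begin{equation}\label{pert}
\Tr f(\cH^+)-\Tr f(\cH_\cI)=\sum_af'(\lambda_a)\Tr T_aU^\top v_av_a^\top U+O_\prec(s^{-3}n^{-1/6}\chi_i).
\end{equation}
The same argument applies to $\tilde U$, with the same matrices $\Gamma_a$.

\emph{Step 4: summation.} Let $\phi(\cI)=\E\Tr f(\cH_\cI)$. Apply Lemma~\ref{exch} to each term of \eqref{pert}, with $\eta=s$, $\Gamma=\Gamma_a$ and $B=v_av_a^\top$. Both matrices are set to zero outside the event $\{\chi_i\le n^{-1/3},\,|\lambda_a-\theta|\le s\}$. Since $\alpha_i(v_av_a^\top)\ge n^{-1/2}$, the errors add up to $O_\prec(s^{-6}n^{-1/2}\chi_i)$. On the event $\{\chi_i>n^{-1/3}\}$ use \eqref{single} and $1\le n^{1/3}\chi_i$. Altogether,
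\[
|\phi(\cI\cup\{i\})-\phi(\cI)|\prec s^{-5}n^{-1/6}\E\chi_i .
\]
By \eqref{chi} and \eqref{greedy}, $|\phi([k])-\phi(\emptyset)|\prec s^{-12}n^{-1/6}=n^{-1/60}$. Since $f_{\theta+8s}\le f\le f_{\theta-8s}$, this contradicts \eqref{jump}. Thus \eqref{pencil} holds.

\emph{Step 5: general polynomials.} Put $\theta=\E\lambda_j(P(Y))-s$, and let $\cH=\mathcal L(\theta)$ be the pencil in \eqref{Lz}. The matrix $\mathcal N$ is invertible and its spectrum is symmetric about zero. Let $2N$ be its dimension. By \eqref{eigconc}, $P(Y)-\theta$ has at least $j$ positive eigenvalues w.h.p. By additivity of inertia under Schur complements, $\cH(Y)$ has at least $j+N$. By \eqref{pencil} and \eqref{eigconc}, the same holds for $\cH(\tilde Y)+t$ with $t=21s$.

As $\|\mathcal N(\tilde Y)^{-1}\|\prec1$, the block $t-\mathcal N(\tilde Y)$ has exactly $N$ positive eigenvalues w.h.p. Therefore its Schur complement
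\[
t-\theta+E^\top(\mathcal N(\tilde Y)-t)^{-1}E=P(\tilde Y)-\theta+O_\prec(s)
\]
has at least $j$ positive eigenvalues. Hence $\lambda_j(P(\tilde Y))\ge\E\lambda_j(P(Y))-O_\prec(s)$. Exchange $Y$ and $\tilde Y$, use \eqref{eigconc}, and take a union bound over $j$. \hfill$\square$

\section{The deep random features model}\label{app:net}

\subsection{Moments of one layer}
The functions $\kappa_a^f$ are smooth on $(0,\infty)$. Indeed, all the Gaussian integrals in their definition are smooth in $t$, by differentiating the density. A square root in the definition vanishes only if there is a linear relation among the functions $1,x,x^2,\sigma,\psi$, and then it vanishes for every $t$.

For a Gram matrix $K$, let $Q$ be $K^{\odot2}$ with its diagonal set to zero, and let $\rho_\mu=K_{\mu\mu}-1$. The next lemma is a version of the Hermite expansions in \cite{SCDL,Ch23}.

\begin{lemma}\label{mom}
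Let $H$ be deterministic and satisfy \eqref{data}, with $K=H^\top H$. Let $w$ be standard Gaussian and $f,g\in\{\sigma_\ell,\psi_\ell\}$. Put $\hat D_a^f=\diag(\kappa_a^f(K_{\mu\mu}))_\mu$. Then, with errors understood entrywise,
\begin{gather*}
\E f(H^\top w)=\beta^f\rho+O_\prec(n^{-1}),\qquad\E\,wf(H^\top w)^\top=H\hat D_1^f,\\
\Cov\bigl(f(H^\top w),g(H^\top w)\bigr)=\hat D_1^fK\hat D_1^g+\hat D_2^f(I+Q)\hat D_2^g+\hat D_3^f\hat D_3^g+\hat D_4^f\hat D_4^g+O_\prec(n^{-3/2}).
\end{gather*}
\end{lemma}
\begin{proof}
The smooth function $t\mapsto\E_{\xi\sim\mathcal N(0,t)}f(\xi)$ has value $0$ and derivative $\beta^f$ at $t=1$. This gives the first formula. The second follows by conditioning $w$ on one coordinate of $H^\top w$.

On the diagonal, the third formula is exact by the definition of the $\kappa_a^f$. For $\mu\ne\nu$, let $c=K_{\mu\nu}/\sqrt{K_{\mu\mu}K_{\nu\nu}}\prec n^{-1/2}$. By Mehler's formula the covariance equals $\sum_{m\ge1}f_mg_mc^m$, where $f_m,g_m$ are the normalized Hermite coefficients at variances $K_{\mu\mu},K_{\nu\nu}$. The terms $m=1,2$ give the stated expression, since $c^2=Q_{\mu\nu}+O_\prec(n^{-3/2})$. The remaining terms sum to $O(|c|^3)$ by Cauchy--Schwarz.
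\end{proof}

Let $\E_\ell$ denote expectation over $W_\ell$. Starting from $\Theta_0=\Theta_0'=0$, define
\begin{equation}\label{Theta}
\begin{aligned}
\Delta_\ell&=\diag(\rho_\ell-\E_\ell\rho_\ell),&\Theta_\ell&=\beta^{\psi_\ell}\Theta_{\ell-1}+\Delta_\ell,\\
\Delta_\ell'&=Q_\ell-\E_\ell Q_\ell,&\Theta_\ell'&=(\kappa_1^\ell)^4\Theta_{\ell-1}'+\Delta_\ell'.
\end{aligned}
\end{equation}

\begin{lemma}\label{prop}
Every $H_\ell$ satisfies \eqref{data}. Conditionally on earlier layers that satisfy \eqref{data}, the matrices $\Delta_\ell,\Delta_\ell'$ are negligible functions of the rows of $W_\ell$. Moreover $\|\Theta_\ell\|+\|\Theta_\ell'\|\prec n^{-1/2}$, $\|S_\ell-I\|_\F\prec1$, and
\begin{equation}\label{track}
\diag(\one+\rho_\ell)=\diag(r_\ell)+\Theta_\ell+O_\F(n^{-1/2}),\qquad I+Q_\ell=S_\ell+\Theta_\ell'+O_\F(n^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
The claims for $\ell=0$ follow from \eqref{data}. For the induction step, condition on $H_{\ell-1}$. The matrix $H_\ell-\E_\ell H_\ell$ is admissible, and $\|\E_\ell H_\ell\|\prec1$ by Lemma~\ref{mom}. So $\|H_\ell\|\prec1$. Each entry of $K_\ell$ is an average of $k_\ell$ independent sub-exponential variables. Lemma~\ref{mom} and Bernstein's inequality therefore give $\|K_\ell-I\|_{\max}\prec n^{-1/2}$.

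Let $y$ be a row of $H_\ell$ and $K'=K_\ell-yy^\top$. Since $\|y\|_\infty\prec n^{-1/2}$, deleting this row changes each diagonal entry of $K_\ell$ by $O_\prec(1/n)$. Also
\[
K_\ell^{\odot2}-K'^{\odot2}=2\diag(y)K'\diag(y)+y^{\odot2}(y^{\odot2})^\top=O_\prec(1/n).
\]
Removing the diagonal at most doubles the norm. Hence $\Delta_\ell$ and $\Delta_\ell'$ are negligible, and \eqref{Delta} bounds $\Theta_\ell$ and $\Theta_\ell'$. The bound on $S_\ell-I$ follows from \eqref{rS}.

Entrywise, $\E_\ell\rho_\ell=\beta^{\psi_\ell}\rho_{\ell-1}+O_\prec(1/n)$ and $r_\ell-\one=\beta^{\psi_\ell}(r_{\ell-1}-\one)+O_\prec(1/n)$. This gives the first part of \eqref{track}. For $\mu\ne\nu$, Lemma~\ref{mom} shows that $(K_\ell)_{\mu\nu}$ has conditional mean $(\kappa_1^\ell)^2(K_{\ell-1})_{\mu\nu}+O_\prec(1/n)$. Applied to $f=g=\psi_\ell$, it shows that the conditional variance is $k_\ell^{-1}(1+O_\prec(n^{-1/2}))$. Therefore
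\[
\E_\ell Q_\ell=(\kappa_1^\ell)^4Q_{\ell-1}+\one\one^\top/k_\ell+O_\F(n^{-1/2}),
\]
which gives the second part.
\end{proof}

\subsection{From Gaussian matrices to the free equivalent}
Estimates of the following kind are known from \cite{CGP,BBvH}, where one interpolates with a model of much larger dimension. We give a short proof of the version we need, using a two-block interpolation in the manner of \cite{GT}.

Let $R$ be an observable in independent Gaussian matrices. Its \emph{$N$-fold model} $R_N$ is obtained by tensoring every deterministic matrix with $I_N$, and by replacing every Gaussian entry with an $N\times N$ block of independent Gaussians whose variance is smaller by a factor $N$. Put $M_N=\E(\mathrm{id}\otimes N^{-1}\Tr)R_N$.

\begin{lemma}\label{free}
For fixed $n$ we have $M_N\to\mathsf E[R]$ as $N\to\infty$. If $\delta\ge n^{-1}$, then $\|\E R-\mathsf E[R]\|\prec\delta^{-4}n^{-1}$.
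\end{lemma}
\begin{proof}
By Voiculescu's theorem \cite{Vo}, independent Gaussian $N\times N$ matrices with entries of variance $1/N$ converge in $*$-moments to a free circular family. Their norms are bounded with exponentially small tails, so the resolvents in \eqref{obs} can be approximated by polynomials. This proves the first claim.

In the two-fold model, label the two copies by $a=\pm1$. Give the entry $((i,a),(j,a'))$ of each Gaussian matrix $(1+taa')/2$ times the original variance, where $t\in[0,1]$. At $t=0$ this is the two-fold model. At $t=1$ it is the direct sum of two independent copies of the original model.

Let $\|A\|_1=1$. Linearize $\Tr(A\otimes I_2)R=\Tr\mathcal A\cG$ and put $B=\cG\mathcal A\cG$, so that $\|B\|_1\prec\delta^{-2}$. The second derivative in one Gaussian entry is $2\Tr B\,\partial\cM\,\cG\,\partial\cM$. By the heat equation, $\partial_t\E\Tr\mathcal A\cG$ is a bounded sum of terms
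\[
\frac{O(1)}n\E\bigl[\Tr(\varepsilon C\cG C')\Tr(\varepsilon C''BC''')\bigr]\qquad\text{and}\qquad\frac{O(1)}n\E\Tr\bigl[\varepsilon C\cG C'\varepsilon(C''BC''')^\top\bigr].
\]
Here $\varepsilon=I\otimes\diag(1,-1)$, and $C,\dots,C'''$ are deterministic matrices of norm $\prec1$ tensored with $I_2$. Terms of the second kind are $O_\prec(\delta^{-3}/n)$. Exchanging the two copies preserves the law of $\cG$ and changes the sign of $\varepsilon$. Hence $\Tr\varepsilon C\cG C'$ is centered, and it is $O_\prec(\delta^{-2})$ by (C1). Terms of the first kind are therefore $O_\prec(\delta^{-4}/n)$.

We conclude that $\|M_1-M_2\|\le C_\epsilon\delta^{-4}n^{\epsilon-1}$. The same estimate applies to the $N$-fold model, and the normalized partial trace is a contraction. So $\|M_N-M_{2N}\|\le C_\epsilon\delta^{-4}(nN)^{\epsilon-1}$. Sum over $N=1,2,4,\dots$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
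We replace the layers from the last to the first. The random matrices $\Theta_\ell,\Theta_\ell'$ in \eqref{track} are only $O_\F(1)$, which is too large to ignore. We carry them along, and discard $\Delta_m,\Delta_m'$ when we reach layer $m$.

\emph{Hybrid networks.} For $0\le m\le L$, let $\Theta_\ell^{[m]},\Theta_\ell'^{[m]}$ be defined by \eqref{Theta} with $\Delta_l,\Delta_l'$ set to zero for $l>m$. Hybrid $m$ uses the true $(H_\ell,\rho_\ell)$ for $\ell\le m$. For $\ell>m$ it uses \eqref{eqnet}, with the substitutions
\begin{equation}\label{subst}
D_a^f\ \to\ D_a^f+(\kappa_a^f)'(1)\,\Theta_{\ell-1}^{[m]},\qquad S_{\ell-1}^{1/2}\ \to\ S_{\ell-1}^{1/2}\bigl(I+\tfrac12\Theta_{\ell-1}'^{[m]}\bigr).
\end{equation}
Hybrid $L$ is the true network and hybrid $0$ is the equivalent network. Write $R^{[m]}$ and $P^{[m]}$ for the values of $R$ and $P$ in hybrid $m$.

\emph{One step.} Fix $m\ge1$ and condition on all Gaussian matrices except $W_m$ and the $Z_{m,a}$. Consider
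\[
\mathcal Y=k_m^{-1/2}\bigl(W_m,\ \sigma_m(W_mH_{m-1}),\ \psi_m(W_mH_{m-1})\bigr),\qquad\tilde{\mathcal Y}=\bigl(V_m,\ \Phi_m^{\sigma_m},\ \Phi_m^{\psi_m}\bigr),
\]
where the $\Phi_m^f$ are those of hybrid $m-1$. The layers above $m$ are polynomials. Hence $R^{[m]}$ is an observable in $\mathcal Y$ and $\Delta=\Delta_m\oplus\Delta_m'$, with the same $\delta$. The matrix $R^{[m-1]}$ is the same observable evaluated at $(\tilde{\mathcal Y},0)$. The analogous statement holds for $P$.

In $\mathcal Y$, truncate the argument of $\psi_m$ at $\pm\log n$. This leaves $\mathcal Y$ unchanged w.h.p., changes its first two moments by $O(n^{-D})$, and makes $\psi_m$ Lipschitz with constant $O(\log n)$. The centered matrices $Y=\mathcal Y-\E\mathcal Y$ and $\tilde Y=\tilde{\mathcal Y}-\E\tilde{\mathcal Y}$ are then admissible, and $\Delta$ is negligible by Lemma~\ref{prop}.

By Lemma~\ref{mom}, $\E\mathcal Y-\E\tilde{\mathcal Y}=O_\F(n^{-1/2})$. By \eqref{lip}, this shift changes $\Tr AR$ by $O_\prec(\delta^{-2}n^{-1/2}\|A\|_\F)$ and changes eigenvalues by $O_\prec(n^{-1/2})$.

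It remains to compare covariances. In layer $m$ of hybrid $m-1$, the substitution \eqref{subst} uses the full matrices $\Theta_{m-1}$ and $\Theta'=\Theta_{m-1}'$. By \eqref{track} and Taylor's formula, the substituted diagonal matrices equal $\hat D_a^f+O_\F(n^{-1/2})$, where $\hat D_a^f$ is computed from $K_{m-1}$. Since $\|S_{m-1}-I\|_\F\prec1$ and $\|\Theta'\|\prec n^{-1/2}$,
\[
(I+\tfrac12\Theta')S_{m-1}(I+\tfrac12\Theta')=S_{m-1}+\Theta'+O_\F(n^{-1/2})=I+Q_{m-1}+O_\F(n^{-1/2}).
\]
Comparing \eqref{eqnet} with Lemma~\ref{mom} block by block gives $\|\Sigma_i-\tilde\Sigma_i\|_\F\prec n^{-1/2}$. Proposition~\ref{rows} applies. Removing the conditioning and summing over $m$, we obtain
\begin{equation}\label{compare}
|\E\Tr A(R-R^\eq)|\prec\delta^{-7}n^{-1/2}\|A\|_\F,\qquad\max_j|\lambda_j(P)-\lambda_j(P^\eq)|\prec n^{-1/80}.
\end{equation}

\emph{Conclusion.} Part (b) follows from \eqref{compare} and the concentration of $\lambda_j(P^\eq)$, which holds as in \eqref{eigconc}.

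For (a) we may assume $\delta\ge n^{-1/6}$, since $R$, $R^\eq$ and $M$ are $O_\prec(1/\delta)$. For two choices of the weights,
\[
\|H_\ell-H_\ell'\|_\F\le C\bigl(\|V_\ell-V_\ell'\|_\F\|H_{\ell-1}\|+\|V_\ell'\|\|H_{\ell-1}-H_{\ell-1}'\|_\F\bigr).
\]
Hence, on the event that all $V_\ell,H_\ell$ have norm at most $n^\epsilon$, the function $\Tr AR$ is Lipschitz in $(W_1,\dots,W_L)$ with constant $n^{C\epsilon-1/2}\delta^{-2}\|A\|_\F$. By (C1) it is within $O_\prec(\delta^{-2}n^{-1/2}\|A\|_\F)$ of its mean. The same holds for $\Tr AR^\eq$. Finally, Lemma~\ref{free} gives
\[
|\Tr A(\E R^\eq-M)|\prec\delta^{-4}n^{-1}\|A\|_1\prec\delta^{-4}n^{-1/2}\|A\|_\F .
\]
Combining these bounds with \eqref{compare} and dividing by the dimension gives \eqref{new}. \hfill$\square$

\begin{proof}[Proof of Remark~\ref{gaussinputs}]
Write $\Omega_0=O\diag(\omega)O^\top$ with $O$ orthogonal, and $H_0=O\diag(\omega)^{1/2}W_0/\sqrt d$ with $W_0$ standard Gaussian. Then \eqref{data} holds, and
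\[
\rho_0^\top=\omega^\top(W_0^{\odot2}-\one\one^\top)/d,\qquad \E Q_0=\langle\Omega_0^2\rangle(\one\one^\top-I)/d .
\]
Start \eqref{Theta} from $\Theta_0=\Delta_0=\diag(\rho_0)$ and $\Theta_0'=\Delta_0'=Q_0-\E Q_0$. These matrices are negligible by the argument in Lemma~\ref{prop}, and \eqref{track} holds at $\ell=0$ with the new $r_0,S_0$. The steps $m=L,\dots,1$ are then unchanged.

Perform one more step with $\mathcal Y=(W_0,\,W_0^{\odot2}-\one\one^\top)/\sqrt d$ and $\tilde{\mathcal Y}=(W_0,\sqrt2W_0')/\sqrt d$, where $W_0'$ is an independent copy of $W_0$. These have the same means and covariances. This step removes $\Delta_0,\Delta_0'$ and replaces $\rho_0$ by an independent $\mathcal N(0,2\langle\Omega_0^2\rangle I/d)$ vector. The concentration argument is the same, with $W_0$ included among the weights.
\end{proof}

\section{Closed-form formula for the conjugate kernel}\label{app:closed}
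We prove Theorem~\ref{closed}. Fix $z$, work in the equivalent network, drop the superscript $\eq$, and put $G=(K_L-z)^{-1}$. By Theorem~\ref{main} and Lemma~\ref{free}, it suffices to show that $\E G=\widehat M+O_\F(n^{-1/2})$.

Write $\cZ_\ell=(V_\ell,Z_{\ell,2},Z_{\ell,3},Z_{\ell,4})$, so that
\[
\Phi_\ell^f=\cZ_\ell B_\ell^f+\beta^fu_\ell\rho_{\ell-1}^\top,\qquad(B_\ell^f)^\top B_\ell^g=\cS_\ell^{fg}[K_{\ell-1}],
\]
where $B_\ell^f$ depends only on earlier layers. We use Gaussian integration by parts in the following form: one factor $\cZ$ is replaced by an independent copy $\cZ'$, and the rest of the expression is differentiated in the direction $\cZ'$. For entries of variance $1/k$,
\[
\E\cZ'^\top C\cZ'=\frac{\Tr C}kI,\qquad\E\cZ'C\cZ'^\top=\frac{\Tr C}kI,\qquad\E\cZ'C\cZ'=\frac{C^\top}k .
\]
A term of the third kind, or its transpose, is $O_\prec(1/n)$. So is a term of the first two kinds in which $C$ has bounded rank.

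\paragraph{The reduced network:} First omit the terms $\beta^fu_\ell\rho_{\ell-1}^\top$. A variation of $H_\ell$ then changes $H_L$ by $P_\ell\,\mathrm dH_\ell\,F_\ell$, where $P_\ell=V_L\cdots V_{\ell+1}$. Put
\[
\Xi=I-H_LGH_L^\top=-z(H_LH_L^\top-z)^{-1},\qquad
\hat\nu_\ell=1-\langle H_\ell F_\ell GH_L^\top P_\ell\rangle,\qquad\hat\pi_\ell=\langle P_\ell^\top\Xi P_\ell\rangle .
\]
Up to terms containing $\mathrm dH_L^\top$, we have $\mathrm dG=-GH_L^\top\mathrm dH_LG$, $\mathrm d(H_LG)=\Xi\,\mathrm dH_LG$ and $\mathrm d\Xi=-\Xi\,\mathrm dH_LGH_L^\top$. Integrate by parts in the leftmost factor $\cZ_\ell^\top$ in the first two lines below, and in the leftmost factor $V_{\ell+1}^\top$ in the third. The terms containing $\mathrm dH_L^\top$ are of the third kind. Up to $O_\prec(1/n)$ we get
\begin{equation}\label{SD}
\begin{aligned}
\E K_\ell F_\ell G&=\E\hat\nu_\ell\,\cS_\ell[K_{\ell-1}]F_\ell G,\\
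\E H_\ell^\top P_\ell^\top H_LG&=\E\hat\pi_\ell\,\cS_\ell[K_{\ell-1}]F_\ell G,\\
\E P_\ell^\top\Xi P_\ell&=\E\hat\pi_{\ell+1}(I-H_\ell F_\ell GH_L^\top P_\ell)\qquad(\ell<L).
\end{aligned}
\end{equation}
Let $\nu_\ell,\pi_\ell$ be the free values of $\hat\nu_\ell,\hat\pi_\ell$, and let $M^\circ=\mathsf E[G]$. By (C1) and Lemma~\ref{free},
\begin{equation}\label{nuconc}
|\hat\nu_\ell-\nu_\ell|+|\hat\pi_\ell-\pi_\ell|\prec1/n .
\end{equation}
Apply \eqref{SD} to the $N$-fold model and let $N\to\infty$. The identities become exact, with $\mathsf E,\nu_\ell,\pi_\ell$ in place of $\E,\hat\nu_\ell,\hat\pi_\ell$.

Since $D_1^{\sigma_\ell}F_\ell=F_{\ell-1}$, the first identity gives by induction
\begin{equation}\label{KG}
\mathsf E[K_\ell F_\ell G]=\cK_\ell F_\ell M^\circ .
\end{equation}
For $\ell=L$ this says $(\cK_L-z)M^\circ=I$. The third identity and $\pi_L=\nu_L$ give $\pi_\ell=\nu_\ell\cdots\nu_L$. Multiplying the second identity by $F_\ell$ and taking the trace gives the last equation in \eqref{system}.

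The $\nu_\ell$ are analytic on $\C\setminus\R_+$ and tend to $1$ as $z\to-\infty$. For large $-z$, the system \eqref{system} is a contraction on $\{\max_\ell|\nu_\ell-1|\le1\}$. Uniqueness follows by analytic continuation.

\paragraph{The recursion \eqref{gamma} is well defined:} Let $\mathcal C=\{a-a'z:a,a'\ge0\}$. This is a cone of opening less than $\pi$, and we write $\overline{\mathcal C}$ for its complex conjugate. For $\lambda\ge0$ we have $-z/(\lambda-z)\in\mathcal C$ and $1/(\lambda-z)\in\overline{\mathcal C}$. By the spectral theorem, $\pi_\ell$ and $\omega_\ell$ lie in $\mathcal C$. Likewise the matrix $t_\ell^\circ$ with entries $k_\ell^{-1}\Tr\mathsf E[(B_\ell^f)^\top B_\ell^gG]$ has numerical range in $\overline{\mathcal C}$.

The matrices $D_a^f$ and $F_\ell$ are multiples of the identity up to $O_\prec(n^{-1/2})$, and the multiple is non-zero for $F_\ell$. So \eqref{KG} gives $t_\ell=t_\ell^\circ+O_\prec(n^{-1/2})$. It therefore suffices to bound the inverses in \eqref{gamma} with $t_\ell^\circ$ in place of $t_\ell$.

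Suppose inductively that $C=C_\ell$ has entries in $\mathcal C$ and $\|C\|\prec1$. For $x\in\C^2$ put $y=Cx$ and $v=x+t_\ell^\circ y$. Then
\[
y^*v=\sum_j\overline{C_{jj}}\,|x_j|^2+y^*t_\ell^\circ y
\]
is a sum of elements of $\overline{\mathcal C}$. Hence $\|y\|^2\le\|C\|\sum_j|C_{jj}||x_j|^2\le c(z)\|C\|\,|y^*v|$. This gives $\|y\|\prec\|v\|$, and then $\|x\|\prec\|v\|$. So $\|(I+t_\ell^\circ C)^{-1}\|\prec1$. Taking $v=\beta_\ell$ shows that $\gamma_{\ell-1}=v^*y$ lies in $\mathcal C$ and is $O_\prec(1)$, which closes the induction.

\paragraph{The full network:} Restoring the omitted terms changes every $H_\ell$, and hence $G$, by a matrix of bounded rank. So \eqref{nuconc} remains valid. The derivative of $H_L$ in the direction $\cZ_\ell'$ acquires additional terms $C\cZ_\ell'C'$ with $C$ of bounded rank, which contribute $O_\prec(1/n)$ after integration by parts.

The factor $H_\ell^\top$ in $K_\ell$ now has the additional part $\beta^{\sigma_\ell}\rho_{\ell-1}u_\ell^\top$. Here $\rho_{\ell-1}$ equals $\beta^{\psi_{\ell-1}}\cdots\beta^{\psi_1}\rho_0$ plus a linear combination of the vectors $(B_m^{\psi_m})^\top\cZ_m^\top u_m$ with $m<\ell$. After integration by parts in $\cZ_m$, these vectors contribute $O_\prec(1/n)$, because every trace contains the rank-one factor $u_mu_\ell^\top$. The first line of \eqref{SD} thus becomes
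\[
\E K_\ell F_\ell G=\nu_\ell\E\cS_\ell[K_{\ell-1}]F_\ell G+\beta^{\sigma_\ell}\beta^{\psi_{\ell-1}}\cdots\beta^{\psi_1}\,\rho_0\E u_\ell^\top H_\ell F_\ell G+O_\prec(1/n).
\]
Multiply on the left by $\nu_{\ell+1}\cdots\nu_LF_\ell$ and sum over $\ell$. With $\mathsf a_\ell=\E u_\ell^\top H_\ell G$ this gives
\begin{equation}\label{full}
I=(\cK_L-z)\E G+\rho_0\sum_{\ell=1}^L\beta^{\sigma_\ell}\beta^{\psi_{\ell-1}}\cdots\beta^{\psi_1}\,\omega_\ell\,\mathsf a_\ell+O_\F(n^{-1/2}).
\end{equation}

The row vectors $\mathsf a_\ell$ are needed only up to $O_\prec(n^{-1/2})$. To compute them we may therefore replace every $D_a^f$ by $\kappa_a^f(1)I$. A variation of $(H_\ell,\rho_\ell)$ then changes $H_L$ by $\tilde P_\ell\,\mathrm dH_\ell+p_\ell\,\mathrm d\rho_\ell^\top$, where $\tilde P_L=I$, $p_L=0$ and
\[
\tilde P_{\ell-1}=\bigl(\kappa_1^\ell\tilde P_\ell+\kappa_1^{\psi_\ell}(1)\,p_\ell u_\ell^\top\bigr)V_\ell,\qquad p_{\ell-1}=\beta^{\sigma_\ell}\tilde P_\ell u_\ell+\beta^{\psi_\ell}p_\ell .
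\]
Put $\mathsf b_\ell=\E\rho_\ell^\top G$, $\mathsf c_\ell=\E u_\ell^\top\tilde P_\ell^\top H_LG$ and $\mathsf d_\ell=\E p_\ell^\top H_LG$. Up to $O_\prec(n^{-1/2})$,
\begin{equation}\label{vec}
\binom{\mathsf a_\ell}{\mathsf b_\ell}=\beta_\ell\,\mathsf b_{\ell-1}-t_\ell\binom{\mathsf c_\ell}{\mathsf d_\ell},\qquad\mathsf c_\ell=\omega_\ell\,\mathsf a_\ell,\qquad\mathsf d_{\ell-1}=\beta_\ell^\top\binom{\mathsf c_\ell}{\mathsf d_\ell}.
\end{equation}

For the first relation, integrate $\E u_\ell^\top\cZ_\ell B_\ell^fG$ by parts, using $\mathrm dH_L=\tilde P_\ell\cZ_\ell'B_\ell^{\sigma_\ell}+p_\ell u_\ell^\top\cZ_\ell'B_\ell^{\psi_\ell}$. Only the part $-G\,\mathrm dH_L^\top H_LG$ of $\mathrm dG$ contributes at leading order. It produces the traces $k_\ell^{-1}\Tr B_\ell^fG(B_\ell^g)^\top$. By (C1) and Lemma~\ref{free}, these equal the entries of $t_\ell$ up to $O_\prec(n^{-1/2})$.

The second relation is trivial for $\ell=L$. For $\ell<L$, write $\tilde P_\ell=CV_{\ell+1}$ and integrate by parts in $V_{\ell+1}$, using $\mathrm dH_L=CV_{\ell+1}'H_\ell$. This gives $\mathsf c_\ell=\E\langle C^\top\Xi C\rangle u_\ell^\top H_\ell G+O_\prec(1/n)$. The matrix $C$ differs from $\kappa_1^{\ell+1}\cdots\kappa_1^LP_{\ell+1}$ by a matrix of bounded rank, so $\langle C^\top\Xi C\rangle=\omega_\ell+O_\prec(n^{-1/2})$. The third relation is the recursion for $p_{\ell-1}$.

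Starting from $\mathsf d_L=0$, backward induction in \eqref{vec} gives $\mathsf d_\ell=\gamma_\ell\mathsf b_\ell+O_\prec(n^{-1/2})$, with $\gamma_\ell$ as in \eqref{gamma}. By the last two relations in \eqref{vec}, the sum in \eqref{full} equals $\mathsf d_0$, and hence $\gamma_0\rho_0^\top\E G$, up to $O_\prec(n^{-1/2})$. Therefore
\[
(\cK_L+\gamma_0\rho_0\rho_0^\top-z)\E G=I+O_\F(n^{-1/2}).
\]
The right side is invertible for large $n$, and $\|\E G\|=O(1)$. So $\widehat M$ exists and $\widehat M=\E G+O_\F(n^{-1/2})$.

Finally, the law of $H_L$ in the equivalent network is invariant under orthogonal maps of $\R^{k_L}$ that fix $u_L$. Hence $\E(H_LH_L^\top-z)^{-1}$ is a linear combination of $I$ and $u_Lu_L^\top$. Its normalized trace is $-\E\hat\nu_L/z$. By \eqref{nuconc}, the coefficient of $I$ is $-\nu_L/z+O_\prec(1/n)$, which proves the last assertion. \hfill$\square$

\end{document}
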